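\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\DeclareMathOperator\conv{conv}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A tangent line proof of the pointwise characterization of
self-concordant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A tangent line proof of a characterization of barriers}
\institute{}
\maketitle

\begin{abstract}
Pirau and Hildebrand characterized the logarithmically homogeneous
self-concordant barriers with parameter $\nu$ by a pointwise condition: on every
chord of a section of the cone, an affine image of the first three derivatives
must lie in a fixed body $P_\nu\subset\mathbb R^3$. We give a short,
self-contained proof of this theorem. Along a chord, self-concordance says that
one explicit function is convex and another is concave. Both tend to zero at the
end of the chord, and their tangent lines yield the remaining inequalities
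defining $P_\nu$. No differential equations, optimal control or duality are
needed. As a supplement we bound explicitly the increase of the parameter under
convexification.
\end{abstract}

\section{Introduction}

A conic program asks for the minimum of a linear function on an affine slice of
a convex cone $K$. The cone is assumed regular, that is, closed, pointed and with
non-empty interior $K^o$. Interior-point methods access it through a function of
the following kind \cite{NN94}.

\begin{definition}
A $C^3$ function $F:K^o\to\mathbb R$ is a \emph{logarithmically homogeneous
self-concordant barrier} with parameter $\nu$ if it has a positive definite
Hessian, tends to $+\infty$ at $\partial K$, and satisfies
\[
F(\alpha x)=F(x)-\nu\log\alpha,\qquad |F'''(x)[u,u,u]|\le2(F''(x)[u,u])^{3/2}
\]
for all $x\in K^o$, all $\alpha>0$ and all vectors $u$.
\end{definition}

A smaller $\nu$ gives a better iteration bound, so one would like to minimize
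$\nu$ over all barriers on $K$. For this purpose Pirau and Hildebrand
\cite[Theorem 1]{PH25} replaced the defining conditions, including the limit at
the boundary, by the inclusion of triples of derivatives in a body $P_\nu$ that
does not depend on the cone. Their theorem leads to a convex relaxation of the
minimization problem, and it has since been used for lower bounds on $\nu$
\cite{PH26}.

The difficulty of the theorem lies in four inequalities between the first two
derivatives of the barrier and the distances to the ends of a chord, see
\eqref{eq:chord} below. We know of three proofs. In \cite{PH25} the inequalities
are quoted from \cite{H22}, where the extremal trajectories of a control system
are computed and certified by the Bellman principle. Zhang, Fu and Dai
\cite[Lemma 3.2]{ZFD26} derive them from the Dikin ellipsoids of $F$ and of its
Legendre conjugate. This draws on the duality theory of barriers and, for
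functions given on a section of $K$, on the lifting theorem of \cite{H22}. The
most elementary proof, and the closest to ours, is that of Hildebrand
\cite[Lemmas 4.1 and 4.2]{H20}, written for centro-affine curves. With the chord
parameterized by Hilbert length, certain combinations of the derivatives obey
Riccati inequalities. Two of the bounds then follow from blow-up in finite time.
The other two follow by contradiction, from a comparison with a hyperbolic
tangent at a first crossing point and an asymptotic integration.

Here we obtain all four inequalities from the fact that a convex function lies
above its tangents. The combinations $p+\mu^{\pm1}g$ that appear below are those
of \cite{H20} in another coordinate, and our identity \eqref{eq:key} corresponds
to the Riccati computation made there under the classical substitution
$y=-\varphi'/\varphi$. What we add is the observation that the resulting
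functions $\varphi$ are convex and concave, respectively, and vanish at the end
of the chord. This removes the reparameterization, the blow-up argument and the
comparison argument. A model for this reasoning is the well-known concavity of
$e^{-F/\nu}$ \cite[Section 4.2]{N04}. For the converse implication we need only
the sum of two of the four inequalities.

Section~\ref{sec:section} fixes the notation. Section~\ref{sec:proof} contains
the whole proof, first on an interval and then in any dimension; it uses no
result from the works cited above. Section~\ref{sec:bound}, which is not needed
for the theorem, bounds the loss in the convex relaxation.

\section{Barriers on an affine section}\label{sec:section}

Throughout, $\nu\ge2$ and
\[
\mu=\sqrt{\nu-1},\qquad \gamma=\frac{\nu-2}{\sqrt{\nu-1}}=\mu-\frac1\mu .
\]

\begin{definition}\label{def:M}
Let $C\subset\mathbb R^n$, $n\ge1$, be compact and convex with non-empty
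interior. The set $M_\nu(C)$ consists of the $C^3$ functions
$f:C^o\to\mathbb R$ such that
\begin{itemize}
\item[\rm(a)] $f''(x)-f'(x)\otimes f'(x)\succ0$ for all $x\in C^o$,
\item[\rm(b)] $f(x)\to+\infty$ as $x\to\partial C$,
\item[\rm(c)] at every point of $C^o$ and for every vector $v$,
\[
\bigl|f'''[v,v,v]-6f''[v,v]f'[v]+4(f'[v])^3\bigr|
\le2\gamma\bigl(f''[v,v]-(f'[v])^2\bigr)^{3/2}.
\]
\end{itemize}
\end{definition}

If $C$ is a compact section of $K$, these are exactly the restrictions to $C^o$
of the functions $F/\nu$, where $F$ is a barrier on $K$ with parameter $\nu$
\cite[Theorem 2]{H22}. We mention this only as motivation, since the theorem of
\cite{PH25} is a statement about (a)--(c).

With a triple $(p,h,w)\in\mathbb R^3$ satisfying $h\ge p^2$ we always associate
the numbers
\[
g=\sqrt{h-p^2},\qquad c=w-6hp+4p^3=w-2p^3-6pg^2 .
\]
The body introduced in \cite{PH25} is
\[
P_\nu=\bigl\{(p,h,w)\ \big|\ h\ge p^2,\quad g/\mu\le1\pm p\le\mu g,\quad
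|c|\le2\gamma g^3\bigr\},
\]
where the inequalities are required for both signs.

\section{Characterization by the body $P_\nu$}\label{sec:proof}

\subsection{Functions on an interval}

Let $f:(-1,1)\to\mathbb R$ be $C^3$, and write $(p,h,w)=(f',f'',f''')$. With
$\rho=1-t^2$, the \emph{normalized triple} of $f$ at $t$ is defined in
\cite{PH25} by
\[
\tilde p=\rho p-t,\quad \tilde h=\rho^2h-2t\rho p+t^2,\quad
\tilde w=\rho^3w-6t\rho^2h+6t^2\rho p-2t^3 .
\]
As in that paper, we first undo the normalization. Expanding gives
\[
\tilde h-\tilde p^2=\rho^2(h-p^2),\qquad
\tilde w-2\tilde p^3=\rho^3(w-2p^3)-6t\rho^2(h-p^2),
\]
so that $\tilde g=\rho g$ and $\tilde c=\rho^3c$. Also
$1\pm\tilde p=\rho\,(\frac1{1\pm t}\pm p)$. Hence
$(\tilde p,\tilde h,\tilde w)\in P_\nu$ means that $h\ge p^2$ and
\begin{gather}
|c|\le2\gamma g^3,\label{eq:cubic}\\
\frac g\mu\le\frac1{1\pm t}\pm p\le\mu g.\label{eq:chord}
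\end{gather}
Inequality \eqref{eq:cubic} is condition (c). It has the following meaning.

\begin{lemma}\label{lem:convex}
Suppose that $h>p^2$ on $(-1,1)$, and for $\lambda>0$ put
\[
\varphi_\lambda(t)=\exp\Bigl(-f(t)-\lambda\int_0^tg(s)\,ds\Bigr).
\]
Then \eqref{eq:cubic} holds on $(-1,1)$ if and only if $\varphi_\mu$ is convex
and $\varphi_{1/\mu}$ is concave.
\end{lemma}

\begin{proof}
We have $\varphi_\lambda'=-(p+\lambda g)\varphi_\lambda$, $p'=p^2+g^2$, and
$2gg'=w-2ph=c+4pg^2$. Therefore
\begin{equation}\label{eq:key}
\frac{\varphi_\lambda''}{\varphi_\lambda}=(p+\lambda g)^2-p'-\lambda g'
=\frac\lambda{2g}\Bigl(2\bigl(\lambda-\tfrac1\lambda\bigr)g^3-c\Bigr).
\end{equation}
The factor $\lambda-\frac1\lambda$ equals $\gamma$ for $\lambda=\mu$ and
$-\gamma$ for $\lambda=1/\mu$. \qed
\end{proof}

\begin{lemma}\label{lem:interval}
A $C^3$ function $f:(-1,1)\to\mathbb R$ belongs to $M_\nu([-1,1])$ if and only
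if its normalized triple lies in $P_\nu$ for every $t\in(-1,1)$.
\end{lemma}

\begin{proof}
Let $f\in M_\nu([-1,1])$. We must prove \eqref{eq:chord}. On $[0,1)$ we have
$0<\varphi_\lambda\le e^{-f}$, so $\varphi_\lambda$ tends to $0$ at the point
$1$. The tangent to $\varphi_\lambda$ at any $t\in(-1,1)$ takes at the point $1$
the value
\[
\varphi_\lambda(t)+(1-t)\varphi_\lambda'(t)
=(1-t)\,\varphi_\lambda(t)\Bigl(\frac1{1-t}-p-\lambda g\Bigr).
\]
This value is thus $\le0$ for the convex function $\varphi_\mu$ and $\ge0$ for
the concave function $\varphi_{1/\mu}$. That is \eqref{eq:chord} with the lower
sign. Replacing $f(t)$ by $f(-t)$ gives the upper sign.

Conversely, let all normalized triples lie in $P_\nu$. Then (c) holds by
\eqref{eq:cubic}. Adding the two upper bounds in \eqref{eq:chord} gives
$\mu g\ge1/(1-t^2)$, whence
\[
f''\ \ge\ f''-(f')^2\ =\ g^2\ \ge\ \frac1{4\mu^2(1-|t|)^2}.
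\]
This proves (a). Integrating twice from $0$ yields
$f(t)\ge-\frac1{4\mu^2}\log(1-|t|)-\mathrm{const}$, which proves (b). \qed
\end{proof}

\subsection{Sections of arbitrary dimension}

A \emph{chord} of $C$ is the intersection $I$ of $C$ with a line that meets
$C^o$. We parameterize it affinely by $t\in[-1,1]$ and write
$f_I:(-1,1)\to\mathbb R$ for the restriction of $f$. The orientation does not
matter: reversing it changes the signs of $\tilde p$ and $\tilde w$, and this
preserves $P_\nu$.

\begin{theorem}[Pirau and Hildebrand]\label{thm:main}
Let $C\subset\mathbb R^n$ be compact and convex with non-empty interior, let
$\nu\ge2$, and let $f:C^o\to\mathbb R$ be $C^3$. Then $f\in M_\nu(C)$ if and
only if, for every chord $I$ and every $t\in(-1,1)$, the normalized triple of
$f_I$ at $t$ lies in $P_\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:interval} it suffices to show that $f$ satisfies (a)--(c) if
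and only if every $f_I$ does. Conditions (a) and (c) involve one point and one
direction at a time and are invariant under scaling of the direction. Hence they
hold for $f$ exactly when they hold for all $f_I$. Condition (b) clearly passes
from $f$ to $f_I$.

It remains to deduce (b) for $f$ when all $f_I$ satisfy (a)--(c). This is a
standard fact of convex analysis. By (a) the function $f$ is convex, so every
sublevel set $S=\{x\in C^o\mid f(x)\le L\}$ is convex and relatively closed in
$C^o$. If (b) failed, the closure $\overline S$ of some such set would contain a
point $b\in\partial C$. For $z\in S$ the segment $[z,b)$ would then lie in
$\overline S\cap C^o=S$. This contradicts (b) on the chord through $z$ that ends
at $b$. \qed
\end{proof}

The normalized triple depends affinely on $f$, so we recover the consequence
drawn in \cite{PH25}.

\begin{corollary}\label{cor:comb}
If $\conv P_\nu\subset P_{\nu'}$, then $\conv M_\nu(C)\subset M_{\nu'}(C)$.
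\end{corollary}

\section{An explicit bound on $\tilde\nu$}\label{sec:bound}

Let $\tilde\nu$ be the least $\nu'$ for which the hypothesis of
Corollary~\ref{cor:comb} holds. In \cite{PH25} it is shown that
$\tilde\nu\ge(\nu+2)^2/8=\nu+(\nu-2)^2/8$, and the behaviour
$\tilde\nu=\nu+O((\nu-2)^2)$ is reported after a computation on a grid. Convex
combinations of barriers are also discussed in the last section of \cite{H22}.
The following estimate, which we do not claim to be sharp, confirms that
behaviour. The linear bound on $h$ in its proof comes from
\cite[Section 4]{PH25}.

\begin{proposition}\label{prop:bound}
Let $\gamma'=\gamma+(\mu+6/\mu)\gamma^2$, and define $\nu'\ge\nu$ by
$(\nu'-2)/\sqrt{\nu'-1}=\gamma'$. Then $\conv P_\nu\subset P_{\nu'}$. In
particular, $\tilde\nu=\nu+O((\nu-2)^2)$ as $\nu\to2$.
\end{proposition}

\begin{proof}
Write a point of $\conv P_\nu$ as the mean $(\bar p,\bar h,\bar w)$ of a random
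triple $(p,h,w)\in P_\nu$ taking finitely many values. Let $\bar g,\bar c$ be
the numbers associated with the mean, and put $d=p-\bar p$. Averaging
$h=g^2+p^2$ and $w=c+6pg^2+2p^3$ gives
\begin{equation}\label{eq:mean}
\bar g^2=\E(g^2+d^2),\qquad \bar c=\E c+2\,\E(3g^2d+d^3).
\end{equation}

On $P_\nu$ we have $(1+|p|)/\mu\le g\le\mu(1-|p|)$. It follows that
$|p|\le m:=\frac{\mu^2-1}{\mu^2+1}=\frac{\nu-2}\nu$ and
\[
p^2+\mu^{-2}(1+|p|)^2\le h\le p^2+\mu^2(1-|p|)^2\le\nu-1-\nu|p| .
\]
The leftmost expression is convex in $p$ and the rightmost is concave, so these
two bounds on $h$ also hold at the mean. Thus $\bar g$, like $g$, lies in
$[1/\mu,\mu]$, and with $r=1-|\bar p|>0$ we have
\[
\frac{1+|\bar p|}\mu\le\bar g,\qquad
\bar g^2\le(\nu+2)r-2-r^2\le\Bigl(\frac{(\nu+2)^2}8-1\Bigr)r^2 .
\]
The last step is $((\nu+2)r-4)^2\ge0$. Moreover,
$\nu'-2\ge\mu\gamma'\ge(\nu-2)+(\nu-2)^2$, so $\nu'\ge(\nu+2)^2/8$. Hence
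$\bar g/\sqrt{\nu'-1}\le1\pm\bar p\le\sqrt{\nu'-1}\,\bar g$.

We now bound the two terms of $\bar c$ in \eqref{eq:mean}. First,
\[
|\E c|\le2\gamma\,\E g^3\le2\gamma\mu\bar g^2\le2\gamma\mu^2\bar g^3
=2(\gamma+\mu\gamma^2)\bar g^3 .
\]
Second, since $\E d=0$, $|d|\le2m$ and $g\ge1/\mu$,
\begin{align*}
|\E(3g^2d+d^3)|&=\bigl|\E\bigl[d\,(3(g^2-\mu^{-2})+d^2)\bigr]\bigr|
\le6m(\bar g^2-\mu^{-2})\\
&\le6m(1-\mu^{-4})\,\mu\bar g^3=\frac{6\gamma^2}\mu\,\bar g^3 .
\end{align*}
Together these give $|\bar c|\le2\gamma'\bar g^3$, so the mean lies in
$P_{\nu'}$. The last assertion follows because $\nu$ is a smooth function of
$\gamma$ and $\gamma'-\gamma=O((\nu-2)^2)$. \qed
\end{proof}

\section{Conclusion}

Along a chord, self-concordance is the convexity of $\varphi_\mu$ together with
the concavity of $\varphi_{1/\mu}$. The tangents to these functions give one
direction of the theorem of Pirau and Hildebrand, and a lower bound on $f''$
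gives the other. By Proposition~\ref{prop:bound} and the lower bound of
\cite{PH25}, the loss $\tilde\nu-\nu$ has exact order $(\nu-2)^2$ near $\nu=2$.
We have not determined $\tilde\nu$ in closed form.

\end{document}
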